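# The Decision Problem for Minimal Belief and Negation as Failure over Herbrand Universes

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify by quantifier prefix the complexity of skeptical entailment in first-order MBNF, Lifschitz's logic of minimal belief and negation as failure. We consider prenex sentences with constants but without equality or function symbols, interpreted by Skolemization over the Herbrand universe, and ground queries. For a class of prefixes closed under subsequences, entailment is decidable exactly when the class is contained in $\exists^*\forall^*\cup\exists^*\forall\exists^*$. Every such class is complete for one of $\Pi^p_3$, $\mathrm{coNEXPTIME}^{\mathrm{NP}}$, 2EXPSPACE, 3EXPTIME and $\Pi^1_1$. We also classify pure minimal knowledge and a rule fragment that covers autoepistemic and default logic. For $\exists^*\forall\exists^*$, minimal knowledge is 3EXPTIME-complete even without nested modalities, while rules with negation as failure are 2EXPTIME-complete. Thus minimal knowledge is harder with no complexity-theoretic assumption. In every undecidable class the order is reversed.

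## 1. Introduction

Commonsense rules usually speak about all individuals of some kind, including individuals that have no name and whose existence is only implied. Default logic (Reiter, 1980) and logic programming treat such individuals in the same way: they are denoted by Skolem terms, and a rule stands for all its ground instances. A finite knowledge base then describes an infinite nonmonotonic theory, and it is not clear when its consequences can be computed.

The logic MBNF (Lifschitz, 1994) allows this question to be asked for several formalisms at once. Its modality $B$ expresses minimal knowledge in the sense of Halpern and Moses (1985), and its modality $not$ expresses negation as failure. Rosati (1999) proved that $not$ is the negative introspection of autoepistemic logic (Moore, 1985). He also proved that propositional entailment is $\Pi^p_3$-complete, and $\Pi^p_2$-complete for flat theories. Since the harder instances need only $B$, he concluded that minimal knowledge is harder than negation as failure, unless the polynomial hierarchy collapses, and he proposed extending the analysis to first-order languages. The decidable first-order fragments known to us restrict quantification across modalities or confine rules to named individuals (Beringer & Schaub, 1993; Donini, Nardi, & Rosati, 2002; Motik & Rosati, 2010). Applying defaults to Skolem terms can cause undecidability even over a decidable language (Baader & Hollunder, 1995).

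In this paper we solve the prefix version of the classical decision problem (Börger, Grädel, & Gurevich, 1997) for MBNF under the Skolem–Herbrand semantics. Sentences may use constants, predicates of any arity, and arbitrarily nested modalities with free variables. They contain neither equality nor function symbols, and queries are ground. Table 1 gives the result. A class of prefixes closed under subsequences belongs to the last row whose condition it meets.

| Type | The class contains | Rules with negation as failure | Minimal knowledge | Full MBNF |
|---|---|---|---|---|
| 1 | the empty prefix | $\Pi^p_2$ | $\Pi^p_3$ | $\Pi^p_3$ |
| 2 | $\forall^k$ for every $k$ | $\mathrm{coNEXPTIME}^{\mathrm{NP}}$ | $\mathrm{coNEXPTIME}^{\mathrm{NP}}$ | $\mathrm{coNEXPTIME}^{\mathrm{NP}}$ |
| 3 | $\forall\exists$ | EXPSPACE | 2EXPSPACE | 2EXPSPACE |
| 4 | $\forall\exists\exists$ | 2EXPTIME | 3EXPTIME | 3EXPTIME |
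| 5 | $\forall\forall\exists$ or $\forall\exists\forall$ | $\Pi^1_1$ | $\Pi^0_2$ | $\Pi^1_1$ |

Table 1: Entailment of ground queries. All entries are completeness results.

The central part of the classification is rows 3 and 4. There, full MBNF is decidable over an infinite universe of terms, and minimal knowledge is provably one exponential harder than negation as failure. The comparison comes out differently in the other rows: the two are equally hard in row 2, and negation as failure is provably harder in row 5. Moreover, nesting of modalities affects the complexity only in row 1. Finally, the prefix $\forall\forall\exists$, which is decidable in classical logic without equality, is undecidable in all three columns.

Several results on related formalisms precede ours. Row 1 is essentially due to Gottlob (1992), Donini, Nardi, and Rosati (1997), and Rosati (1999). The complexity in row 2 is that of disjunctive Datalog (Eiter, Gottlob, & Mannila, 1997). The two degrees in row 5 are known for logic programs with unrestricted function symbols, under stable models (Marek, Nerode, & Remmel, 1994) and minimal models (Chomicki & Subrahmanian, 1990).

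The work closest to rows 3 and 4 is that of Eiter and Šimkus (2009). They apply tree automata to bidirectional logic programs with function symbols, and find an exponential gap between normal and disjunctive programs. Related results hold for temporal equilibrium logic (Bozzelli & Pearce, 2015) and guarded rules (Gottlob, Hernich, Kupke, & Lukasiewicz, 2021). We follow the automata-theoretic approach. In those formalisms, however, a model is a single interpretation, while here it is a possibly uncountable set of interpretations that must be maximal under inclusion.

Section 2 defines the logic and its fragments. Section 3 characterizes models and develops the reasoning methods. Section 4 proves the lower bounds and the classification, and Section 5 concludes.

## 2. The Logic MBNF over Herbrand Universes

We start from propositional MBNF over a countable set of letters. Formulas are built with the Boolean connectives and the modalities $B$ and $not$. We abbreviate $\neg B\neg\varphi$ by $\Diamond\varphi$. A formula is *objective* if it has no modality, *positive* if it has no $not$, and *negative* if it has no $B$. It is *subjective* if every occurrence of a letter is in the scope of a modality, and *flat* if every occurrence is in the scope of exactly one.

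A *world* is a set of letters. A *structure* $(I,M_b,M_n)$ consists of a world $I$ and two non-empty sets of worlds. Letters are evaluated in $I$, connectives are classical, and

- $(I,M_b,M_n)\models B\varphi$ iff $(J,M_b,M_n)\models\varphi$ for all $J\in M_b$;
- $(I,M_b,M_n)\models not\,\varphi$ iff $(J,M_b,M_n)\not\models\varphi$ for some $J\in M_n$.

We omit components on which a formula does not depend. A set of formulas is *satisfiable* if some structure satisfies it.

**Definition 2.1** *The pair $(I,M)$ is a* model *of a set of formulas $\Sigma$ if $(I,M,M)\models\Sigma$ and there are no $J$ and $M'\supsetneq M$ with $(J,M',M)\models\Sigma$.*

If $\Sigma$ is subjective, then $I$ is irrelevant and we call $M$ a model.

A *sentence* $\sigma$ consists of a quantifier prefix followed by a quantifier-free MBNF formula, its *matrix*. The atoms of the matrix apply predicates of any arity, including zero, to constants and quantified variables. A *query* is an MBNF formula whose atoms have only constants as arguments.

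**Definition 2.2** *Given a sentence $\sigma$ and a query $\varphi$, replace each existential variable of $\sigma$ by a new function symbol applied to the universal variables that precede it. The* universe *consists of the ground terms built from these symbols and the constants of $\sigma$ and $\varphi$, with one constant added if there is none. Let $gr(\sigma)$ be the set of ground instances of the resulting matrix, with ground atoms regarded as letters. We write $\sigma\models_{\rm MBNF}\varphi$ if $(I,M,M)\models\varphi$ for every model $(I,M)$ of $gr(\sigma)$.*

Skolemization is thus part of the semantics, as it is for Reiter's open defaults. We do not claim that it preserves Lifschitz's semantics over arbitrary domains.

**Definition 2.3** *A* minimal-knowledge sentence *is a sentence whose matrix is positive and subjective. A* rule sentence *is a sentence whose matrix is a conjunction of formulas*

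$$\theta\wedge B\alpha\supset B\gamma$$

*where $\theta,\alpha,\gamma$ are negative, $\theta$ is subjective, and either premise may be absent. A rule sentence is* simple *if each conjunct has the form $B\gamma$ or $not\,\beta\supset B\gamma$, with $\beta,\gamma$ objective.*

After grounding, minimal-knowledge sentences are theories of the logic of Halpern and Moses. Rule sentences include the translations of autoepistemic formulas (Rosati, 1999, Theorem 3.5) and of quantifier-free defaults (Lifschitz, 1994). Simple sentences are flat and can be read in both of these logics. Since $\theta\supset B\gamma$ and $B(\theta\supset\gamma)$ hold in the same structures, we assume in upper bounds that all rules have the form $B\alpha\supset B\gamma$.

**Example 2.4** Let $\sigma$ have the prefix $\forall x\exists y$ and the conjuncts

$$B\,person(a),\qquad B\big(person(x)\supset father(x,y)\wedge person(y)\big),$$
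$$not\,carrier(x)\wedge B\,person(x)\supset B\neg carrier(x).$$

The universe is $\{a,f(a),f(f(a)),\dots\}$. In the only model, the default is applied to $a$ and to each of the unnamed ancestors of $a$. □

**Definition 2.5** *A* prefix class *is a non-empty set of words over $\{\forall,\exists\}$ that is closed under subsequences. Its* type *is the number of the last row of Table 1 whose condition it meets.*

**Lemma 2.6** *Prefix classes of types 4, 3 and 2 are contained in $\exists^*\forall^*\cup\exists^*\forall\exists^*$, in $\exists^*\forall^*\cup\exists^*\forall\exists$, and in $\exists^*\forall^*$, respectively. A class of type 1 is contained in $\exists^*\forall^*$ and has a bound on the number of universal quantifiers.*

*Proof.* If a prefix has two universal quantifiers and an existential one after the first of them, then it has $\forall\forall\exists$ or $\forall\exists\forall$ as a subsequence. This gives the inclusion for type 4. The other claims follow by excluding in turn $\forall\exists\exists$, $\forall\exists$, and some $\forall^k$. □

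## 3. Reasoning in MBNF

In this section we prove the upper bounds of Table 1. Rosati (1999, Theorem 4.7) describes a model by the truth values of its modal subformulas. We use a variant of this description that can be checked locally.

### 3.1 Characterizing MBNF Models

For a set of letters $A$, let $M|A=\{w\cap A:w\in M\}$.

**Lemma 3.1** *If all letters of $\gamma$ are in $A$, then $(I,M',M)\models\gamma$ iff $(I\cap A,M'|A,M|A)\models\gamma$.*

*Proof.* By induction on $\gamma$, for all $I$ simultaneously. □

Fix $\Sigma$ and a family $(A_v)_{v\in V}$ of finite sets of letters such that the letters of each formula of $\Sigma$ lie in some $A_v$.

**Definition 3.2** *The* profile *of a non-empty set of worlds $M$ is the map $K_M:v\mapsto M|A_v$. For a profile $K$, let $W(K)=\{w: w\cap A_v\in K(v)\text{ for all }v\}$. We write $K\le K'$ for pointwise inclusion, and $K<K'$ if also $K\ne K'$.*

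By Lemma 3.1, whether $(I,M',M)\models\Sigma$ depends only on $I$ and the two profiles. We may therefore write $(I,K',K)\models\Sigma$.

**Theorem 3.3** *The pair $(I,M)$ is a model of $\Sigma$ iff $M=W(K)$ for a profile $K$ such that $(I,K,K)\models\Sigma$ and there are no world $J$ and profile $K'>K$ with $(J,K',K)\models\Sigma$.*

*Proof.* If $K=K_M$, then $M\subseteq W(K)$, and $W(K)$ also has profile $K$. So if $(I,M)$ is a model, then $(I,W(K),M)\models\Sigma$, which forces $M=W(K)$.

Now let $M=W(K)$ for a profile $K$. Every $M'\supsetneq M$ has a profile $K'>K$, since it contains a world outside $W(K)$. Conversely, every profile $K'>K$ is the profile of $W(K')\supsetneq M$. Hence the two maximality conditions coincide. □

### 3.2 Reasoning over Finite Universes

For prefixes in $\exists^*\forall^*$, the universe consists of constants.

**Lemma 3.4** *For prefixes in $\exists^*\forall^*$ with a bounded number of universal quantifiers, entailment is in $\Pi^p_3$, and in $\Pi^p_2$ for rule sentences.*

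*Proof.* The set $gr(\sigma)$ has polynomial size, and $not$ can be replaced by $\neg B$ in the query. So the first bound is Theorem 5.2 of Rosati (1999).

For a rule sentence, guess the truth values of the subformulas $not\,\beta$ of $gr(\sigma)$ and substitute them. This leaves rules $B\alpha\supset B\gamma$ with $\alpha,\gamma$ objective. Starting from $O=\emptyset$, add $\gamma$ to $O$ whenever $O$ classically implies $\alpha$. The worlds satisfying the final $O$ form the greatest set $M$ that obeys these rules. Accept non-entailment if $M$ is non-empty, the guessed values are correct in $M$, and the query fails in $(I,M,M)$ for some $I$. Evaluating modal subformulas from the inside out, all this takes polynomially many satisfiability tests. □

When the number of variables is unbounded, the third level disappears. The reason is that each ground formula is very small compared with $gr(\sigma)$.

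**Theorem 3.5** *For prefixes in $\exists^*\forall^*$, entailment is in $\mathrm{coNEXPTIME}^{\mathrm{NP}}$.*

*Proof.* Take one set $A_v$ for the letters of each ground instance, and one for the query. There are exponentially many sets, each of polynomial size, so profiles and worlds have exponential size. A map $K$ with non-empty values is a profile iff each $s\in K(v)$ is the restriction of some world in $W(K)$. Listing one such world for each pair $(v,s)$ gives a certificate of exponential size.

To decide non-entailment, guess $I$, $K$ and a certificate, and check that $(I,K,K)$ satisfies $gr(\sigma)$ and falsifies the query. One NP query of exponential length then tells whether there are $J$ and a certified profile $K'>K$ with $(J,K',K)\models gr(\sigma)$. Accept if there are none. Correctness follows from Theorem 3.3. □

### 3.3 Reasoning with One Universal Quantifier

Let $\sigma$ have a prefix in $\exists^*\forall\exists^k$, with $k\ge1$. After Skolemization, every argument in the matrix is a constant or one of $x,f_1(x),\dots,f_k(x)$. Let $C$ be the set of all constants, and let $T_k=\{1,\dots,k\}^*$ be the $k$-ary tree. Put $\varepsilon(c)=c$ and $(ui)(c)=f_i(u(c))$. Each ground term is $u(c)$ for a unique $u\in T_k$ and $c\in C$. We write $\alpha[t]$ for the result of substituting $t$ for $x$ in $\alpha$.

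Let $At$ contain the atoms of the Skolemized matrix in which $x$ occurs. If $x$ is the only non-constant argument of such an atom $\alpha$, we also put $\alpha[f_1(x)],\dots,\alpha[f_k(x)]$ in $At$. Let $G$ consist of the ground atoms of the matrix and of the query, together with all $\alpha[c]$ for $\alpha\in At$ and $c\in C$.

A *slot* is an element of $G$ or of $At\times C$. At node $u$, the slot $g\in G$ *names* the letter $g$, and the slot $(\alpha,c)$ names $\alpha[u(c)]$. Let $A_u$ be the set of letters named at $u$. A *state* is a truth assignment to the slots. There are polynomially many slots, so the set $S$ of states has exponential size. A world induces a labeling $T_k\to S$ by giving each slot the value of the letter it names.

Let $S_0$ be the set of states that give $(\alpha,c)$ and $\alpha[c]$ the same value, for all $\alpha$ and $c$. Write $s\to_i s'$ if

- $s$ and $s'$ agree on $G$, and
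- $s(\alpha[f_i(x)],c)=s'(\alpha,c)$ for all $c$, whenever both $\alpha$ and $\alpha[f_i(x)]$ are in $At$.

A labeling $\lambda:T_k\to S$ is *legal* if $\lambda(\varepsilon)\in S_0$ and $\lambda(u)\to_i\lambda(ui)$ for all $u$ and $i$.

**Lemma 3.6** *A labeling is induced by a world iff it is legal.*

*Proof.* *Only-if part.* Each condition equates two slots that name the same letter.

*If part.* We show that a legal labeling gives the same value to all names of a letter $a$.

Suppose $a\in G$. The slot $a$ has the same value at all nodes, and every name of $a$ at the root has this value. Let $(\alpha,c)$ name $a$ at $u\ne\varepsilon$. Arguments of letters in $G$ contain at most one function symbol. Hence $u$ is a child $i$ of the root, and $x$ is the only non-constant argument of $\alpha$. So $\to_i$ ties this slot to the root slot $(\alpha[f_i(x)],c)$, which names $a$.

Suppose $a\notin G$, and let $a$ be named by $(\alpha,c)$ at $u$ and by $(\alpha',c')$ at $u'$. Neither node is the root. The letter $a$ has a non-constant argument, and each such argument is $u(c)$ or a child of it, and also $u'(c')$ or a child of it. Thus $c=c'$, and the nodes are equal or adjacent. If $u=u'$, then $\alpha=\alpha'$. If $u'=ui$, then $u'(c)$ is the only non-constant argument of $a$. Hence $\alpha=\alpha'[f_i(x)]$, and $\to_i$ ties the two slots. □

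We identify each subset of $A_u$ with the state it induces, so that profiles are maps $K:T_k\to2^S$. Such a map is *locally consistent* if its values are non-empty, $K(\varepsilon)\subseteq S_0$, and, for all $u$ and $i$,

- each $s\in K(u)$ has some $s'\in K(ui)$ with $s\to_i s'$;
- each $s'\in K(ui)$ has some $s\in K(u)$ with $s\to_i s'$.

The next lemma is the usual passage from local to global consistency on trees (Beeri, Fagin, Maier, & Yannakakis, 1983).

**Lemma 3.7** *A map $K:T_k\to2^S$ is a profile iff it is locally consistent.*

*Proof.* Profiles are locally consistent by Lemma 3.6. Conversely, let $K$ be locally consistent and $s\in K(u)$. Put $\lambda(u)=s$. Label the other nodes in order of their distance from $u$, choosing at each node $v$ a member of $K(v)$ compatible with its unique neighbor already labeled. The result is legal, so it is induced by a world. The worlds obtained in this way for all $u$ and $s$ form a set with profile $K$. □

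For $c\in C$, replace each non-ground atom $\alpha$ of the Skolemized matrix by the slot $(\alpha,c)$. Let $\hat\sigma$ be the conjunction of these formulas over all $c$. If $J$ induces $\lambda$, then

$$(J,K',K)\models gr(\sigma)\quad\text{iff}\quad(\lambda(u),K'(u),K(u))\models\hat\sigma\ \text{ for all }u\in T_k.$$

We abbreviate the right-hand side by $(\lambda,K',K)\models\hat\sigma$. Theorem 3.3 and the last two lemmas now show that the test in Figure 1 is correct.

---

**Algorithm** Tree-Not-Entails$(\sigma,\varphi)$

**Input:** a sentence $\sigma$ with prefix in $\exists^*\forall\exists^k$, and a query $\varphi$.

**Output:** true iff $\sigma\not\models_{\rm MBNF}\varphi$.

**Return** true iff there is a map $K:T_k\to2^S$ such that

(a) $K$ is locally consistent;

(b) for some legal $\lambda$, $(\lambda,K,K)\models\hat\sigma$ and $(\lambda(\varepsilon),K(\varepsilon),K(\varepsilon))\not\models\varphi$;

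(c) there are no legal $\lambda'$ and locally consistent $K'>K$ with $(\lambda',K',K)\models\hat\sigma$.

---

Figure 1: Algorithm Tree-Not-Entails.

To carry out the test we use the following result.

**Proposition 3.8** (Vardi, 1998) *Consider two-way alternating parity automata on $T_k$ with $m$ states, a bounded number of priorities and at most $2^m$ input letters, whose transition formulas can be evaluated in space polynomial in $mk$. Emptiness is decidable in time $2^{(mk)^{O(1)}}$, and in space $m^{O(1)}$ if $k=1$.*

Both bounds come from Vardi's translation into a nondeterministic parity automaton with exponentially many states and polynomially many priorities. For $k=1$ this is a word automaton, which can be searched on the fly.

**Theorem 3.9** *Entailment is in 3EXPTIME for prefixes in $\exists^*\forall\exists^*$, and in 2EXPSPACE for prefixes in $\exists^*\forall\exists$.*

*Proof.* The case $k=0$ is covered by Lemma 3.4. For $k\geq 1$, conditions (a) and (b) relate only adjacent nodes. They are checked by a nondeterministic automaton $\mathcal A_1$ that reads $K$ and keeps $(\lambda(u),K(u))$ as its state.

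A nondeterministic Büchi automaton $\mathcal A_2$ accepts the maps that violate (c). It guesses $(\lambda'(u),K'(u))$ at each node, and checks the local conditions and $K(u)\subseteq K'(u)$. To ensure $K'\ne K$, it places a token at the root. A node holding the token must satisfy $K(u)\ne K'(u)$ or pass the token to a child. Acceptance requires every branch to be eventually free of the token.

Dualizing $\mathcal A_2$ gives an alternating automaton for (c) with the same states. Its conjunction with $\mathcal A_1$ has $O(|S|\,2^{|S|})$ states, a doubly exponential number. Proposition 3.8 gives both bounds. □

### 3.4 Reasoning with Rule Sentences

We keep the notation of Section 3.3. For rule sentences, condition (c) can be replaced by a derivability condition on single states, which saves an exponential.

Let $\sigma$ be a rule sentence, and let $K$ be a profile with $(K,K)\models\hat\sigma$. For negative $\gamma$, write $s\models_u\gamma$ if $(s,K(u),K(u))\models\gamma$. The middle component is irrelevant here, since $B$ does not occur in $\gamma$. Let $E$ be the least set that contains $(u,s)$ whenever one of the following holds:

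1. $u=\varepsilon$ and $s\notin S_0$.
2. For some neighbor $v$ of $u$, every $s'$ compatible with $s$ along that edge has $(v,s')\in E$.
3. For some conjunct $B\alpha\supset B\gamma$ of $\hat\sigma$, we have $s\not\models_u\gamma$, and every $s'$ with $s'\not\models_u\alpha$ has $(u,s')\in E$.

**Lemma 3.10** *$K$ satisfies condition (c) iff $(u,s)\in E$ for all $u$ and all $s\notin K(u)$.*

*Proof.* Let $K^*(u)=\{s:(u,s)\notin E\}$, and let $K'$ be any profile with $(K',K)\models\hat\sigma$. By induction on $E$, $(u,s)\in E$ implies $s\notin K'(u)$. For clauses 1 and 2 this follows from local consistency. In clause 3, the induction hypothesis shows that all states of $K'(u)$ satisfy $\alpha$, so they all satisfy $\gamma$. Thus $K'\le K^*$, and in particular $K\le K^*$.

The values of $K^*$ are therefore non-empty. Closure of $E$ under clauses 1 and 2 makes $K^*$ locally consistent, and closure under clause 3 gives $(K^*,K)\models\hat\sigma$. So $K^*$ is the greatest profile $K'$ with $(K',K)\models\hat\sigma$, and (c) holds iff $K=K^*$. □

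**Theorem 3.11** *For rule sentences, entailment is in 2EXPTIME for prefixes in $\exists^*\forall\exists^*$, and in EXPSPACE for prefixes in $\exists^*\forall\exists$.*

*Proof.* We build a two-way alternating automaton. Its input letter at $u$ consists of $K(u)$ and the last digit of $u$, or a root marker. The automaton visits all nodes and verifies these markers. It checks local consistency by sending to neighbors states that mean "$s$ belongs to the label here". It checks $(K(u),K(u))\models\hat\sigma$ directly on the label. Since $\sigma$ is subjective, the initial world is unconstrained, so the failure of the query is a condition on $K(\varepsilon)$ alone.

For each $s\notin K(u)$, the automaton starts a copy at $u$ in a state $e_s$. The transitions of $e_s$ are clauses 1–3, and infinite paths through these states are rejecting. That copy accepts iff $(u,s)\in E$. The automaton has exponentially many states, so Lemma 3.10 and Proposition 3.8 give the bounds. □

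### 3.5 Arbitrary Prefixes

We use two facts. First, satisfiability in structures translates into first-order satisfiability, with worlds as elements and with the letters, $M_b$ and $M_n$ as unary predicates. Hence it is compact, and unsatisfiability of a set of formulas is recursively enumerable relative to that set.

Second, let $\overline M$ be the set of worlds that satisfy every objective formula true throughout $M$, and call $M$ *closed* if $M=\overline M$. For finite $A$ we have $M|A=\overline M|A$. By Lemma 3.1, closing either set in a structure changes no truth value. In particular, $M$ is closed in every model $(I,M)$.

**Theorem 3.12** *For arbitrary prefixes, entailment is in $\Pi^1_1$. For minimal-knowledge sentences it is in $\Pi^0_2$.*

*Proof.* Let $\Sigma=gr(\sigma)$, which is a computable set. In this proof, $\chi$ and $\psi$ range over objective formulas.

Represent a closed set $M$ by the set $O$ of objective formulas true throughout it. The possible sets $O$ are the consistent, deductively closed ones, and truth in $(I,M,M)$ is computable from $I$ and $O$. We claim that $M$ meets the maximality condition of Definition 2.1 iff, for every $\psi\in O$, the set

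$$\Sigma\cup\{\neg B\psi\}\cup\{\neg B\chi\wedge not\,\chi:\chi\notin O\}\cup\{\neg not\,\chi:\chi\in O\}$$

is unsatisfiable. Indeed, a structure $(J,M',M)\models\Sigma$ with $M'\supsetneq M$ satisfies this set for some $\psi\in O$. Conversely, if $(J,M',M'')$ satisfies it, then $\overline{M''}=M$, $\overline{M'}\supsetneq M$, and $(J,\overline{M'},M)\models\Sigma$. So being a model that falsifies the query is an arithmetical property of $(I,O)$, and non-entailment is in $\Sigma^1_1$.

Now let $\sigma$ be a minimal-knowledge sentence, and let $A$ be the set of letters of the query $\varphi$. For non-empty $\kappa\subseteq2^A$, let $\theta_\kappa$ be a positive subjective formula stating that $M|A=\kappa$. We claim that $\sigma\not\models_{\rm MBNF}\varphi$ iff there are $\kappa$, a set $s\subseteq A$ and a finite set $\Delta$ of formulas $\Diamond\chi$ such that

- $(s,\kappa,\kappa)\not\models\varphi$;
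- $\Sigma\cup\Delta$ is satisfiable;
- $\Sigma\cup\Delta\cup\{\neg\theta_\kappa\}$ is unsatisfiable.

This is a $\Sigma^0_2$ condition.

*Only-if part.* Let $(I,M)$ be a model that falsifies $\varphi$. Put $s=I\cap A$ and $\kappa=M|A$, and let $\Delta_M$ consist of all $\Diamond\chi$ true in $M$. If $M'\models\Sigma\cup\Delta_M$, then $\overline{M'}\supseteq M$. By maximality $\overline{M'}=M$, so $M'\models\theta_\kappa$. Compactness gives the required finite $\Delta\subseteq\Delta_M$.

*If part.* By compactness, extend $\Delta$ to a maximal set $\Delta^*$ of formulas $\Diamond\chi$ such that $\Sigma\cup\Delta^*$ is satisfiable. Let $M$ be a closed set satisfying $\Sigma\cup\Delta^*$. Any $M'\supsetneq M$ satisfies $\Delta^*$ and some $\Diamond\chi$ that is false in $M$, so it cannot satisfy $\Sigma$. Thus $M$ is a model. Since $M\models\theta_\kappa$, the model $(s,M)$ falsifies $\varphi$. □

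## 4. Complexity Results

We now prove matching lower bounds. All the reductions begin by choosing an interpretation for a set $X$ of predicates, which either modality can do. Let

$$Dec^+(X)=\bigwedge_{p\in X}\big(Bp(\bar x)\vee B\neg p(\bar x)\big),$$
$$Dec^-(X)=\bigwedge_{p\in X}\big(not\,p(\bar x)\supset B\neg p(\bar x)\big)\wedge\big(not\,\neg p(\bar x)\supset Bp(\bar x)\big),$$

where each $\bar x$ is a tuple of distinct universal variables. Let $\Gamma$ be an objective formula. For a truth assignment $\xi$ to the ground $X$-atoms, let $M_\xi$ be the set of worlds that agree with $\xi$ and satisfy all ground instances of $\Gamma$.

**Lemma 4.1** *Let $\sigma$ have the matrix $Dec^+(X)\wedge B\Gamma$ or $Dec^-(X)\wedge B\Gamma$. Then $(M,M)\models gr(\sigma)$ iff $M\subseteq M_\xi$ for some $\xi$. In that case, for $M'\supseteq M$, we have $(M',M)\models gr(\sigma)$ iff $M'\subseteq M_\xi$. Hence the models are the non-empty sets $M_\xi$.*

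*Proof.* In $(M,M)$, either version of $Dec$ says that all worlds of $M$ agree on the $X$-atoms. In $(M',M)$, either version then says that all worlds of $M'$ give them the same values as $M$ does. □

### 4.1 Finite Universes

**Lemma 4.2** *For simple sentences, and for flat minimal-knowledge sentences, entailment is $\Pi^p_2$-hard for the empty prefix and $\mathrm{coNEXPTIME}^{\mathrm{NP}}$-hard for the prefixes $\forall^*$.*

*Proof.* Consider second-order sentences $\exists X\forall Y\,\theta$, where $\theta$ is first-order with constants $0,1$, and $X,Y$ are lists of relation variables of unbounded arity. Their truth over $\{0,1\}$ is $\mathrm{NEXPTIME}^{\mathrm{NP}}$-complete (Gottlob, Leone, & Veith, 1999; Lück, 2016).

Introduce a predicate $One$ that holds only of $1$, and replace each equality $t=t'$ by $One(t)\equiv One(t')$. Put $\neg\theta$ in prenex form. For each existential variable $y$, preceded by the universal variables $\bar z$, add a relation $Y_y$ to $Y$ and make $y$ universal under the premise $One(y)\equiv Y_y(\bar z)$. The sentence becomes $\exists X\,\neg\exists Y\,\forall\bar x\,\psi$, with $\psi$ free of quantifiers and equality.

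Apply Lemma 4.1 with $\Gamma=One(1)\wedge\neg One(0)\wedge(e\supset\psi)$, where $e$ is a new letter. Every $M_\xi$ is non-empty, and it contains a world satisfying $e$ iff $\xi$ satisfies $\exists Y\forall\bar x\,\psi$. So the second-order sentence is true iff $\Diamond e$ is not entailed. With nullary predicates and no variables, the same reduction starts from a $\Sigma^p_2$-complete problem. □

### 4.2 One Universal Quantifier

We obtain the four lower bounds of rows 3 and 4 from a single device. It is an automaton that searches a labeled tree for an error, helped by a read-only register.

**Definition 4.3** *An* inspector *on $T_k$ consists of a number $n$ in unary, an alphabet $\Lambda$, a finite set $Q$ with an initial state $q_0$, and a set of transitions*

$$(q,a,l,b,i,q')\in Q\times\Lambda\times\{0,1\}\times\{0,1\}\times\{1,\dots,k\}\times Q.$$

*Let $N=2^n$. The* phase *of a node $u$ is $|u|\bmod N$. A* drawing *is a map $\xi:T_k\to\Lambda$, and a* register *is a set $R\subseteq\{0,\dots,N-1\}$. The transition above leads from $(u,q)$ to $(ui,q')$ provided that $\xi(u)=a$, that $l=1$ iff the phase of $u$ is $N-1$, and that $b=1$ iff the phase of $u$ is in $R$.*

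*A drawing* passes *if no register admits an infinite run from $(\varepsilon,q_0)$. It* passes weakly *if no register with exactly one element does.*

An arbitrary register stores $2^n$ bits, while a singleton stores $n$ bits. This difference is the source of the exponential gap.

**Lemma 4.4** *From an inspector on $T_k$ one can compute in polynomial time a simple sentence $\sigma^-$ and a flat minimal-knowledge sentence $\sigma^+$, both with prefix $\forall\exists^k$, such that:*

1. *$\sigma^-\not\models_{\rm MBNF}\Diamond e$ iff some drawing passes weakly;*
2. *$\sigma^+\not\models_{\rm MBNF}\Diamond e$ iff some drawing passes.*

*Proof.* We use one constant $c$ and write the matrices in Skolemized form, so that the universe is $T_k$. There are unary predicates $L_a$ for $a\in\Lambda$, $Y_q$ for $q\in Q$, and $P_1,\dots,P_n$, as well as letters $e,r_0,r_1,\dots,r_n$. Let $X=\{L_a:a\in\Lambda\}$.

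Let $\Gamma_0$ state that exactly one $L_a(x)$ holds, that the binary counter $P_1,\dots,P_n$ is zero at $c$, and that its value at each $f_i(x)$ is its value at $x$ plus one modulo $N$. A world satisfying all instances of $\Gamma_0$ describes a drawing, and its counter gives the phases. Put

$$last(x)=\bigwedge_{j=1}^nP_j(x),\qquad hit(x)=\bigwedge_{j=1}^n\big(r_j\equiv P_j(x)\big).$$

Writing $\psi^1=\psi$ and $\psi^0=\neg\psi$, let $Run$ be

$$Y_{q_0}(c)\wedge\bigwedge_{q\in Q}\Big(Y_q(x)\supset\bigvee_{(q,a,l,b,i,q')}\big(L_a(x)\wedge last(x)^l\wedge hit(x)^b\wedge Y_{q'}(f_i(x))\big)\Big),$$

where the disjunction ranges over the transitions from $q$.

*Part 1.* The matrix of $\sigma^-$ is $Dec^-(X)\wedge B(\Gamma_0\wedge(e\supset Run))$. By Lemma 4.1 it has one model $M_\xi$ for each drawing $\xi$. In a world of $M_\xi$ that satisfies $e$, following the implications of $Run$ produces an infinite run. Its register is the singleton containing the number coded by $r_1,\dots,r_n$. Conversely, an infinite run with a singleton register yields such a world: let $Y_q$ hold at the nodes visited in state $q$. Hence $M_\xi\not\models\Diamond e$ iff $\xi$ passes weakly.

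*Part 2.* Obtain $Run^+$ from $Run$ by the replacements

$$Y_q(t)\mapsto\Diamond(e\wedge Y_q(t)),\qquad hit(x)\mapsto\Diamond(e\wedge r_0\wedge hit(x)),$$
$$L_a(x)\mapsto BL_a(x),\qquad last(x)\mapsto B\,last(x).$$

The matrix of $\sigma^+$ is

$$Dec^+(X)\wedge B\Gamma_0\wedge(\Diamond e\supset Run^+).$$

Let $Z_\xi$ be the set of all worlds that describe $\xi$, satisfy the instances of $\Gamma_0$, and falsify $e$. Each $Z_\xi$ satisfies $gr(\sigma^+)$. Every set that satisfies $gr(\sigma^+)$ and falsifies $\Diamond e$ is contained in some $Z_\xi$. It therefore suffices to show that $Z_\xi$ is a model iff $\xi$ passes.

Suppose that $M'\supsetneq Z_\xi$ satisfies $gr(\sigma^+)$. All its worlds describe $\xi$ and satisfy $\Gamma_0$, so one of them satisfies $e$. Hence $M'$ satisfies all instances of $Run^+$. Let $R$ be the set of numbers coded by $r_1,\dots,r_n$ in the worlds of $M'$ that satisfy $e\wedge r_0$. Then $M'\models\Diamond(e\wedge r_0\wedge hit(u))$ iff the phase of $u$ is in $R$. Following the implications of $Run^+$ gives an infinite run with register $R$.

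Conversely, take an infinite run with register $R$. We add to $Z_\xi$ worlds that describe $\xi$, satisfy $\Gamma_0$ and $e$, and interpret $Y_q$ as the set of nodes visited in state $q$. One added world falsifies $r_0$. For each $j\in R$, another satisfies $r_0$ and codes $j$ by $r_1,\dots,r_n$. The enlarged set satisfies all instances of $Run^+$, and hence $gr(\sigma^+)$. So $Z_\xi$ is not a model. □

The next proof uses the technique of addressing cells by counters (Stockmeyer, 1974).

**Lemma 4.5** *Deciding whether some drawing passes a given inspector is 2EXPSPACE-hard for $k=1$ and 3EXPTIME-hard for $k=2$. Deciding whether some drawing passes weakly is EXPSPACE-hard for $k=1$ and 2EXPTIME-hard for $k=2$.*

*Proof.* Alternating exponential space equals 2EXPTIME, and alternating doubly exponential space equals 3EXPTIME (Chandra, Kozen, & Stockmeyer, 1981). Fix a one-tape machine that halts on all branches. It is deterministic if $k=1$, in which case we regard its non-halting states as existential, and alternating if $k=2$. Every non-halting configuration has $k$ successors. Configurations are words over a fixed alphabet $\Theta$. The $j$-th symbol of the $i$-th successor is a function $\delta_i$ of the symbols at positions $j-1,j,j+1$, with blanks beyond the ends.

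*Arbitrary registers.* Choose $n$, polynomial in the input length, so that the machine works within $2^N$ tape cells. A letter of $\Lambda$ consists of a symbol of $\Theta$, a bit, and a set $D\subseteq\{1,\dots,k\}$ of directions. The root is *live*, and $ui$ is live if $u$ is live and $i\in D(u)$.

A *cell* is a path of $N$ nodes with phases $0,\dots,N-1$. Its *symbol* is the symbol at its first node. Its *address* is the number formed by its bits, least significant first. A *row* is a path of consecutive cells with addresses $0,\dots,2^N-1$. A drawing is *correct* if its live nodes form a finite tree of rows such that:

- every live node that does not end a row has $D=\{1\}$;
- the first row spells the initial configuration;
- no row is rejecting, and at the end of a row, $D$ is empty, a singleton or $\{1,2\}$ according as the configuration is accepting, existential or universal;
- the row that follows in direction $i$ spells the $i$-th successor.

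A correct drawing exists iff the machine accepts.

The inspector moves only to live nodes until it finds an error. It then enters a state in which it runs forever. Identify $R$ with the number $\sum_{j\in R}2^j$. While crossing a cell, the inspector reads the bits of the address and of $R$ in parallel. With constant memory it can compare the address with $0$, with $2^N-1$, with $R$, and with $R+1\bmod 2^N$. It regards the last node of a cell with address $2^N-1$ as a row end. It chooses nondeterministically among four tests:

1. Walk forever through live nodes.
2. Find that the first cell has a non-zero address, or find a cell with address $R$ followed by one whose address is not $R+1\bmod2^N$.
3. Find a wrong symbol in the first row, a rejecting state, or a wrong set $D$. For this test the inspector remembers the machine state seen in the current row.
4. Find a cell with address $R$, and remember its symbol and those of its neighbors in the row. Leave the row in a live direction $i$. In the next row, find a cell with address $R$ whose symbol differs from the value given by $\delta_i$.

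The inspector has polynomial size. On a correct drawing no error is found and the live tree is finite, so the drawing passes.

Conversely, suppose that a drawing passes. By test 3, the live nodes split into cells, and a live branch can stop or fork only at a row end. By test 2, applied with every $R$, the cells form rows. By tests 3 and 4, again with every $R$, and by induction from the root, each row spells the required configuration and has the required directions. By test 1 and König's lemma, the live tree is finite. So the drawing is correct.

*Singleton registers.* Choose $n$ so that the machine works within $N$ tape cells. A cell is now a single node, its address is its phase, and a row consists of $N$ nodes. Drop test 2. In test 4, read "has address $R$" as "has its phase in $R$". Row ends are recognized by the bit $l$. The same argument shows that a drawing passes weakly iff it is correct. □

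### 4.3 The Undecidable Prefixes

We combine the domino method of Kahr, Moore, and Wang (1962) with the use of possible worlds in place of a third variable, an idea of Kontchakov, Kurucz, and Zakharyaschev (2005).

**Lemma 4.6** *For each of the prefixes $\forall\forall\exists$ and $\forall\exists\forall$, entailment is $\Pi^0_2$-hard for flat minimal-knowledge sentences and $\Pi^1_1$-hard for simple sentences.*

*Proof.* Given a deterministic machine with an infinite read-only input, let $\mathcal C\subseteq\{0,1\}^\omega$ be the set of inputs on which it runs forever. We use two problems about $\mathcal C$, obtained from standard complete problems (Rogers, 1967).

- It is $\Sigma^0_2$-hard to decide whether some member of $\mathcal C$ contains a 1. Let the machine find the position of the first 1 and run a given program on that number. Such a member exists iff the program is not total.
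- It is $\Sigma^1_1$-hard to decide whether some member of $\mathcal C$ contains infinitely many 1s. Let the machine read $0^{a_0}10^{a_1}1\cdots$ and halt when $(a_0,\dots,a_j)$ leaves a given computable tree. Such a member exists iff the tree has an infinite branch.

The standard encoding of computations by tilings (Börger et al., 1997) gives a finite tile set $T$, horizontal and vertical relations $H,V\subseteq T^2$, and sets $T_0,F\subseteq T$ with the following property. For each tiling $\tau:\mathbb N^2\to T$ with $\tau(0,0)\in T_0$, form the sequence whose $j$-th bit is 1 iff $\tau(j,j)\in F$. These sequences are exactly the members of $\mathcal C$. Here the rows of $\tau$ are the successive configurations, and every tile in column $j$ displays input bit $j$.

We use the prefix $\forall x\forall y\exists z$ or $\forall x\exists z\forall y$, and one constant $c$. Let $X=\{Tile_t:t\in T\}$. Let $\Gamma$ be the conjunction of the following formulas:

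- exactly one $Tile_t(x,y)$ holds, and $\bigvee_{t\in T_0}Tile_t(c,c)$;
- $Succ(x,z)$;
- $Sel(y)\wedge Tile_t(x,y)\supset Hor_t(x)$ and $Sel(y)\wedge Tile_t(y,x)\supset Ver_t(x)$, for $t\in T$;
- $Succ(x,y)\supset\neg(Hor_t(x)\wedge Hor_{t'}(y))$, for $(t,t')\notin H$;
- $Succ(x,y)\supset\neg(Ver_t(x)\wedge Ver_{t'}(y))$, for $(t,t')\notin V$;
- $Goal(z)\supset Goal(x)$, and $Tile_t(x,x)\supset Goal(x)$ for $t\in F$.

Call $s'$ a *successor* of $s$ if it is a Skolem term with first argument $s$. The non-empty sets $M_\xi$ correspond to the assignments $\xi$ of tiles to pairs of terms with $\xi(c,c)\in T_0$. They have two properties.

(i) $M_\xi\models\Diamond Sel(r)$ iff, whenever $s'$ is a successor of $s$,

$$(\xi(s,r),\xi(s',r))\in H\quad\text{and}\quad(\xi(r,s),\xi(r,s'))\in V.$$

Necessity follows directly from $\Gamma$. For sufficiency, let $Sel=\{r\}$, let $Succ$ be the successor relation, and let $Goal$ hold everywhere. Put $Hor_t=\{s:\xi(s,r)=t\}$ and $Ver_t=\{s:\xi(r,s)=t\}$. We call $\xi$ *proper* if the condition holds for every $r$.

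(ii) $M_\xi\models B\,Goal(s)$ iff zero or more successor steps lead from $s$ to some $s'$ with $\xi(s',s')\in F$. Indeed, these terms $s$ form the least admissible interpretation of $Goal$.

If $\xi$ is proper, every infinite successor path $c=s_0,s_1,\dots$ gives a tiling $\tau(i,j)=\xi(s_i,s_j)$ with origin in $T_0$. Conversely, such a tiling gives the proper assignment $\xi(s,r)=\tau(\ell(s),\ell(r))$, where $\ell(c)=0$ and $\ell$ increases by one at each successor step.

The minimal-knowledge sentence has the matrix

$$Dec^+(X)\wedge B\Gamma\wedge\Diamond Sel(x).$$

Its last conjunct is preserved when worlds are added. By Lemma 4.1 and (i), its models are the sets $M_\xi$ with $\xi$ proper. By (ii), it fails to entail $\neg B\,Goal(c)$ iff some member of $\mathcal C$ contains a 1.

The simple sentence has the conjuncts $Dec^-(X)$, $B\Gamma$, and

$$not\,\neg Sel(x)\supset B\,Ok(x),\qquad not\,Ok(x)\supset B\,\mathsf{false},\qquad not\,Goal(x)\supset B\,\mathsf{false}.$$

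By Lemma 4.1, a non-empty $M$ is a model iff it satisfies all $B\,Ok(s)$ and $B\,Goal(s)$ and, for some $\xi$,

$$M=\{w\in M_\xi: Ok(s)\in w\text{ whenever }M\models\Diamond Sel(s)\}.$$

The predicate $Ok$ does not occur in $\Gamma$. So the right-hand side agrees with $M_\xi$ on all $\Diamond Sel(s)$ and $B\,Goal(s)$, and it satisfies $B\,Ok(s)$ iff $M\models\Diamond Sel(s)$. Hence a model exists iff, for some proper $\xi$, every term leads to a term $s'$ with $\xi(s',s')\in F$.

Given such a $\xi$, we can build a path from $c$ that meets these terms infinitely often. Conversely, a tiling with infinitely many diagonal tiles in $F$ gives such a $\xi$. So the sentence fails to entail $\mathsf{false}$ iff some member of $\mathcal C$ contains infinitely many 1s. □

### 4.4 The Classification

**Theorem 4.7** *Let $\mathcal P$ be a prefix class. Under the semantics of Definition 2.2, entailment of queries from rule sentences, from minimal-knowledge sentences, and from arbitrary sentences with prefixes in $\mathcal P$ is complete for the classes listed in Table 1 for the type of $\mathcal P$. The reductions are polynomial-time many-one for types 1–4 and computable many-one for type 5.*

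*The lower bounds for rule sentences hold for simple sentences. For types 2–5, all lower bounds hold for flat sentences.*

*Proof.* For the upper bounds, apply Lemma 2.6. Type 1 is covered by Lemma 3.4, and type 2 by Theorem 3.5. Types 3 and 4 are covered by Theorems 3.5, 3.9 and 3.11, since $\mathrm{coNEXPTIME}^{\mathrm{NP}}\subseteq\mathrm{EXPSPACE}$. Type 5 is covered by Theorem 3.12.

Propositional minimal knowledge is $\Pi^p_3$-hard (Donini et al., 1997; Rosati, 1999, Lemma 5.1). The other lower bounds follow from Lemma 4.2 for types 1 and 2, from Lemmas 4.4 and 4.5 for types 3 and 4, and from Lemma 4.6 for type 5. □

**Corollary 4.8** *Within a prefix class of type 3 or 4, entailment from flat minimal-knowledge sentences has no polynomial-time reduction to entailment from rule sentences. Within a class of type 5, entailment from simple sentences has no computable reduction to entailment from minimal-knowledge sentences.*

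*Proof.* The hierarchy theorems give $\mathrm{EXPSPACE}\ne\mathrm{2EXPSPACE}$ and $\mathrm{2EXPTIME}\ne\mathrm{3EXPTIME}$. A $\Pi^1_1$-complete set is not arithmetical. □

**Remark.** The $\Pi^0_2$ bound needs the sentence to be subjective as well as positive. Add the conjunct $\neg B\,Goal(x)\supset q$, with $q$ a new letter, to the minimal-knowledge sentence of Lemma 4.6. This does not affect maximality, since the initial world can always satisfy $q$. A model can falsify $q$ exactly when it satisfies every $B\,Goal(s)$. Hence entailment from arbitrary positive sentences is $\Pi^1_1$-complete in every class of type 5. □

## 5. Conclusions

We have classified ground entailment for equality-free prenex MBNF under the Skolem–Herbrand semantics. The main findings are the following:

- The decidable prefix classes are those contained in $\exists^*\forall^*\cup\exists^*\forall\exists^*$. The boundary is the same for rule sentences, minimal knowledge and full MBNF.
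- In every decidable class that allows an infinite universe, minimal knowledge is one exponential harder than rules with negation as failure. The worlds added in a maximality test can jointly store exponentially many bits, whereas for rules maximality reduces to deriving the exclusion of single local states.
- Nested modalities raise the complexity only in classes of type 1, where grounding is polynomial.
- In the undecidable classes, minimal knowledge remains arithmetical, while negation as failure is $\Pi^1_1$-complete.

The classification does not cover equality, quantifiers inside modalities, or Lifschitz's semantics over arbitrary domains. Theorem 3.3 holds for all ground theories, so it may also be useful for other fragments whose ground instances can be arranged along a regular tree.
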